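# Beyond Constant Factors: Sharp Coupling Separations for Matrix Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian couplings are known to lower the finite-sample generation risk of scalar and diagonal flow-matching models by a constant factor. We determine how large the advantage can be when a whole matrix is learned. For constant matrix fields, every Euler budget, and covariances $\Sigma_0$ and $\Sigma_0+\epsilon\Delta$ with $\Delta\succ0$, the best Gaussian coupling loses a factor of exact order $\epsilon^{-2/(d+2)}$. This happens whenever $\Sigma_0^{-1}\Delta$ has an eigenvalue of odd multiplicity; otherwise the factor is bounded. For a time-dependent class with an unrestricted matrix parameter, a smooth coupling beats all Gaussian couplings in every dimension and at every scale $s>1$. When a $k\times k$ matrix is shared across $m$ positions, the rates themselves can differ. We find the optimal rate for every $(k,m)$, over Gaussian couplings and over all couplings. For odd $m>k$, the Gaussian optimum has order $n^{-1}$, while the global optimum has order $n^{-2}$ or is zero. These optimal rates are attained without changing the marginal path or velocity field of the independent coupling.

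## 1 Introduction

A flow-matching model is fitted to the velocities of paths between coupled source and target samples (Lipman et al., 2023), and the coupling can be chosen freely (Pooladian et al., 2023; Tong et al., 2024). Anonymous (2027) showed that this choice has a statistical effect even between Gaussian endpoints. In two scalar least-squares protocols, a smooth non-Gaussian coupling has smaller terminal risk than every jointly Gaussian one. The gain is a constant factor, the optimal risk has order $1/n$, and the risk comparison covers matrices only when they are diagonal. We ask: *once a whole matrix is learned, how far can the best Gaussian coupling be from the best coupling?*

It can lose an arbitrarily large factor, and it can have the wrong rate. The new ingredient is that a learned map can rotate the source without changing the generated law. Many cross-covariances then give the correct endpoint, including those of singular Gaussian couplings. Also, estimation error along a rotation costs nothing at first order.

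We prove three main results. First, for constant matrix fields we find the exact size of the Gaussian penalty under small expansions, with a parity criterion for when it is unbounded (Theorem 2). Second, we extend the time-dependent separation and its $O(n^{-2})$ oracle bound to unrestricted matrices. In the scalar case we raise the guaranteed gain from $27/256$ to $0.37$ (Theorem 4). Third, we classify the optimal rates for shared matrices (Theorem 5).

**Relation to prior work.** The protocols, the quartic score, the uniform risk expansion, covariance repair and Gaussian smoothing come from Anonymous (2027). That paper lists full-matrix statistical results, and realizability of the non-Gaussian coupling, among its limitations.

Following Korotin and Pammer (2025), Zhang and Zheng (2026) study couplings with identical marginal paths and velocity fields. They show that a randomly signed quarter turn in the plane removes all gradient variance from a radial model, and they consider equal-radius orthogonal couplings in higher dimensions. Our construction for Theorem 5 is a matrix version of theirs, and its zero-risk conclusion at $k=1$ is essentially their observation. The $n^{-2}$ regime has a different mechanism: the gradient variance stays positive, and the terminal law ignores it at first order. Obzherin and Khrulkov (2026) use rotating fields to reduce Euler error; a related effect appears in Theorem 2(b).

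We also use Gaussian Wasserstein geometry (Bhatia et al., 2019), the decomposition of Hoeffding (1948), and the cycle-exchange argument of optimal transport (Gangbo and McCann, 1996).

## 2 Calibration and statistical risk

Let $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma_1)$ be nonsingular laws on $\mathbb R^d$. Write $\Pi$ for their couplings and $\Pi_G$ for the jointly Gaussian ones, singular laws included. A coupling is *smooth* if it has an everywhere positive $C^\infty$ density. With an independent time $t\sim\mathrm{Unif}[0,1]$, put
$$X_t=(1-t)X_0+tX_1,\qquad U=X_1-X_0,\qquad C=\mathbb EX_1X_0^\top .$$

The model is $v_\theta(x,t)=\Phi(x,t)\theta=\sum_j\theta_jA_j(t)x$, with finitely many continuous, linearly independent matrix functions $A_j$. Its population objective $\mathbb E|v_\theta(X_t,t)-U|^2$ depends only on $C$.

The estimator $\hat\theta$ is least squares on $n$ independent triples $(X_0,X_1,t)$, projected onto a compact convex set $\mathcal T$ whose interior contains all population minimizers. If the empirical Gram matrix is singular, $\hat\theta$ is a fixed point of $\mathcal T$.

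The sampler takes $K$ equal Euler steps, or integrates exactly when $K=\infty$. It is a linear map $P(\theta)$. Define
$$\Psi(\theta)=P(\theta)\Sigma_0P(\theta)^\top-\Sigma_1,\qquad F(\theta)=W_2^2(P(\theta)_\#\mu,\nu),\qquad \mathfrak R_n(\pi)=\mathbb EF(\hat\theta).$$
For a family $\mathcal P$, put $\mathfrak R_n(\mathcal P)=\inf_{\pi\in\mathcal P}\mathfrak R_n(\pi)$. The competing coupling may therefore depend on $n$.

In an eigenbasis of $\Sigma_1$, with eigenvalues $\lambda_i$, let $|Y|_\nu^2=\frac12\sum_{i,j}Y_{ij}^2/(\lambda_i+\lambda_j)$. This is the local Bures metric (Bhatia et al., 2019), so on $\mathcal T$
$$F=|\Psi|_\nu^2+O(|\Psi|_\nu^3),\qquad F\asymp|\Psi|_\nu^2. \tag{1}$$

### 2.1 An oracle at first and second order

Let $\xi=(\Phi^\top\Phi,\Phi^\top U)$ and $f(G,h)=\Psi(G^{-1}h)$. Let $\zeta,\zeta'$ be independent copies of $\xi-\mathbb E\xi$. With derivatives taken at $\mathbb E\xi$, set
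$$S_0(\pi)=|f(\mathbb E\xi)|_\nu^2,\qquad S_1(\pi)=\mathbb E|Df[\zeta]|_\nu^2,\qquad S_2(\pi)=\mathbb E|D^2f[\zeta,\zeta']|_\nu^2 .$$
Call $\pi$ *calibrated* if $S_0=0$, and *null* if $S_0=S_1=0$.

At the population Gram matrix $G$ and minimizer $\theta$, we have $Df[\zeta]=D\Psi(\theta)[G^{-1}\Phi^\top(U-\Phi\theta)]$. Integrating out time gives $S_1(\pi)=\int\mathcal J_C\,d\pi$, where $\mathcal J_C(x,y)$ is a homogeneous quartic with coefficients smooth in $C$.

**Proposition 1 (Two-level coupling oracle).** *Uniformly over calibrated couplings, $\mathfrak R_n(\pi)=S_1(\pi)/n+O(n^{-2})$. If $\mathcal P\in\{\Pi,\Pi_G\}$ contains a calibrated coupling, then*
$$\lim_{n\to\infty} n\,\mathfrak R_n(\mathcal P)=S(\mathcal P):=\min\{S_1(\pi):\pi\in\mathcal P,\ S_0(\pi)=0\}.$$
*If $\mathcal P$ contains null couplings and all of them have $S_2>0$, then $\mathfrak R_n(\mathcal P)\asymp n^{-2}$.*

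Appendix B gives the proof. The calibrated cross-covariance need not be unique or interior. We write $S_\star=S(\Pi)$ and $S_G=S(\Pi_G)$.

## 3 The Gaussian penalty is unbounded for constant fields

Take $v_B(x,t)=Bx$ with $B\in\mathbb R^{d\times d}$ unrestricted. Then $P(B)=(I+B/K)^K$, or $e^B$ when $K=\infty$. Put $\Gamma=\mathbb EX_tX_t^\top$ and $H=\mathbb EUX_t^\top$. The population minimizer, residual and score are
$$B=H\Gamma^{-1},\qquad r=U-BX_t,\qquad S_1=\mathbb E\big|D\Psi(B)[rX_t^\top\Gamma^{-1}]\big|_\nu^2. \tag{2}$$

**Theorem 2 (Sharp separation for every sampler budget).** *Fix $d\ge1$, $K\in\mathbb N\cup\{\infty\}$ and $\Sigma_0,\Delta\succ0$. Let $\Sigma_1=\Sigma_0+\epsilon\Delta$. Put $\eta=\epsilon$ for finite $K$, and $\eta=\epsilon^2$ for $K=\infty$. Calibrated Gaussian couplings exist for all small $\epsilon>0$, and the following hold as $\epsilon\downarrow0$.*

*(a) If $\Sigma_0^{-1}\Delta$ has an eigenvalue of odd multiplicity, then*
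$$S_G\asymp\eta,\qquad S_\star\asymp\eta^{1+2/(d+2)},\qquad \lim_{n\to\infty}\frac{\mathfrak R_n(\Pi_G)}{\mathfrak R_n(\Pi)}\asymp\eta^{-2/(d+2)}.$$
*The two orders are attained by a Gaussian coupling and a smooth coupling with the same population objective.*

*(b) If all multiplicities are even, then $S_G\asymp S_\star\asymp\epsilon^4$.*

Case (a) always holds in odd dimension, and it holds for generic $\Delta$ in every dimension. The covariances need not commute. At $d=1$ this is the constant-field protocol of Anonymous (2027), where the attainable relative gain therefore tends to 100%.

*Proof sketch.* The score is comparable to $\mathbb E|r|^2|X_t|^2$. In case (a), calibration forces $\mathbb E|r|^2\gtrsim\eta$. A Gaussian coupling must spend this residual at typical radii. A general coupling can place it in a ball of radius $\eta^{1/(d+2)}$, but in no ball of smaller order. In case (b), small planar rotations achieve calibration with a residual of size $\epsilon^2$. Appendix C gives the proof. □

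For arbitrary endpoints we have a qualitative statement.

**Theorem 3 (No nonsingular Gaussian coupling is optimal).** *Fix any $\Sigma_0,\Sigma_1\succ0$ and any $K$. For each nonsingular calibrated Gaussian coupling, some smooth coupling has the same population objective and strictly smaller $S_1$.*

The proof is in Appendix D. For scalar endpoints with variances $1$ and $s^2>1$, there is at most one calibrated covariance $c_\star$. Theorem 3 thus enlarges the separation range $|c_\star|<s/4$ of Anonymous (2027, Corollary 5) to $|c_\star|<s$. This range is maximal, because at $|c_\star|=s$ only one coupling is calibrated.

## 4 Gaussian couplings can have the wrong rate

Let states be $k\times m$ matrices, so that $d=km$. Fix $s=e^\ell>1$ and take $X_0=X$ and $X_1=sZ$, where $X$ and $Z$ are each standard Gaussian. We use exact integration and the class
$$v_\Theta(x,t)=b(t)\Theta x,\quad\Theta\in\mathbb R^{k\times k},\qquad q(t)=(1-t)^2+s^2t^2,\quad b=\frac{\dot q}{2q}. \tag{3}$$
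The independent coupling has conditional mean velocity $b(t)x$, which is realized at $\Theta=I$.

The case $k=m=1$ is the temporal protocol of Anonymous (2027). For $m=1$ the matrix is unrestricted. For $m>1$ one matrix acts on $m$ positions, as in a token-wise linear layer.

### 4.1 Unrestricted matrices at every scale

**Theorem 4 (Matrix oracle and strict separation).** *Fix $s>1$ in (3).*

*(a) For all $k,m$ and $\mathcal P\in\{\Pi,\Pi_G\}$, we have $\mathfrak R_n(\mathcal P)=S(\mathcal P)/n+O(n^{-2})$.*

*(b) For $m=1$ and every $k$, some smooth calibrated coupling has $S_1<S_G$.*

*(c) For $k=m=1$, put $I_s=\frac\pi2\cosh\ell-1$. Some smooth calibrated coupling satisfies*
$$1-\frac{S_1}{S_G}>0.18\Big(1+\frac1{I_s}\Big)+\frac{0.3\sinh\ell}{I_s}>0.37 .$$

The previous guarantee for all $s$ was $\frac{27}{256}(1+1/I_s)$ (Anonymous, 2027, Theorem 6).

*Proof sketch.* A coupling is calibrated exactly when $\mathbb EZX^\top$ is antisymmetric. Part (b) must therefore also handle deterministic rotations, which are the only couplings with their cross-covariance. We find a cost-reducing cycle in the support of every calibrated Gaussian coupling. Exchanging mass along this cycle at radius $R$ gains order $R^4$ per unit mass, while restoring calibration costs only order $R^2$. Appendices E and F give the proof. □

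### 4.2 The optimal rates for shared matrices

**Theorem 5 (Complete rate classification).** *For every $s>1$, the optimal risks in (3) have the following exact orders. An entry $0$ means zero risk for every $n\ge1$.*

| Shape | $\mathfrak R_n(\Pi_G)$ | $\mathfrak R_n(\Pi)$ |
|---|---|---|
| $m$ odd, $m\le k$ | $n^{-1}$ | $n^{-1}$ |
| $m$ odd, $k<m<2k$ | $n^{-1}$ | $n^{-2}$ |
| $m$ odd, $m>2k$ | $n^{-1}$ | $0$ |
| $m$ even, $m<2k$ | $n^{-2}$ | $n^{-2}$ |
| $m$ even, $m\ge2k$, $k\ge2$ | $n^{-2}$ | $0$ |
| $m$ even, $k=1$ | $0$ | $0$ |

*Outside the first row, the last column is attained by an explicit coupling, independent of $n$, such that at every time*
$$X_t\sim\mathcal N(0,q(t)I_d),\qquad\mathbb E[U\mid X_t]=b(t)X_t. \tag{4}$$
*In these rows there are also smooth couplings $\pi_n$ satisfying (4) with $\mathfrak R_n(\pi_n)=O(n^{-2})$.*

*Proof sketch.* Null couplings satisfy $(X+iZ)(X+iZ)^\top=0$. A dimension count decides when such couplings exist, and a Gaussian solution requires a complex structure on $\mathbb R^m$. Under a null coupling, the leading covariance error is the commutator of the regression noise with the error of the Gram matrix. It vanishes only if $ZX^\top=0$, which needs $m\ge2k$. Appendix G gives the proof. □

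Property (4) fixes $\mathbb E|U|^2$ as well, through the law of $X_{1/2}$. These couplings therefore share the population loss of the independent coupling for *every* square-integrable field, and their conditional mean lies in the model.

## 5 Limitations and conclusion

The endpoints are Gaussian, the fields are linear in space, and the estimator is fixed. The constructions use the known endpoint laws. Theorem 2 takes $n\to\infty$ before $\epsilon\downarrow0$, and its constants depend on the dimension. The gaps in Theorems 3 and 4(b) are strict but not quantified. We do not compare leading constants in the fourth row of Theorem 5, or in its first row when $m>1$. Null couplings are singular, so a smooth coupling must depend on $n$ to beat the rate $1/n$.

Within this scope, the cost of restricting to Gaussian couplings is not bounded by any constant. It diverges at a sharp polynomial speed for constant fields, and it changes the rate for shared matrices. In both protocols the obstruction for Gaussian couplings involves parity.

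## Reproducibility and AI use statement

The results are analytic, and the appendices contain the full proofs. No experiments were run. The manuscript was written by an AI system, and its proofs have not been machine-checked.

## References

Anonymous. Beyond population loss: Statistical coupling design for flow matching. Manuscript under review, ICLR, 2027.

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191, 2019.

W. Gangbo and R. J. McCann. The geometry of optimal transportation. *Acta Mathematica*, 177:113–161, 1996.

N. J. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

A. Korotin and G. Pammer. On the inverse flow matching problem in the one-dimensional and Gaussian cases. arXiv:2512.23265, 2025.

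Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. ICLR, 2023.

E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.

A.-A. Pooladian et al. Multisample flow matching: Straightening flows with minibatch couplings. ICML, 2023.

A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *Transactions on Machine Learning Research*, 2024.

R. Zhang and X. Zheng. When does flow matching identify the coupling? arXiv:2612.50449, 2026.

## A Notation and two basic tools

We write $\|\cdot\|$ for the Frobenius norm, $\operatorname{sym}M=(M+M^\top)/2$, and $[M,N]=MN-NM$. Implied constants never depend on $n$ or on the coupling. In Appendix C they are also independent of $\epsilon$. Put
$$\mathcal A_M(Y)=\int_0^1e^{uM}Ye^{uM^\top}du,\qquad\text{so that}\qquad e^Me^{M^\top}-I=2\mathcal A_M(\operatorname{sym}M). \tag{5}$$

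**Lemma 6 (Small rotations).** *Let $M$ be real with spectral radius at most $3$, and suppose $e^M$ is orthogonal. Then $M$ is antisymmetric. The derivative of $M\mapsto e^Me^{M^\top}$ there is $E\mapsto2\mathcal A_M(\operatorname{sym}E)$, and $\|\mathcal A_M(Y)\|\ge\frac{\sin3}{3}\|Y\|$.*

*Proof.* A matrix has at most one logarithm with spectrum in the strip $|\operatorname{Im}z|<\pi$ (Higham, 2008, Theorem 1.31). Both $M$ and $-M^\top$ are such logarithms of $e^M$, so they coincide. The derivative follows from $De^M[E]=\int_0^1e^{uM}Ee^{(1-u)M}du$. In a unitary eigenbasis of $M$, the map $\mathcal A_M$ multiplies each entry by some $\int_0^1e^{iu\omega}du$ with $|\omega|\le6$. Its modulus is at least $\sin(3)/3$. □

**Smoothing.** For $0<\tau<1$, let $\pi^\tau$ be the law of $\sqrt{1-\tau}(X_0,X_1)+\sqrt\tau(X_0',X_1')$, where $(X_0',X_1')\sim\mu\otimes\nu$ is independent of $(X_0,X_1)\sim\pi$. This is a smooth coupling with cross-covariance $(1-\tau)C$. Its second and fourth moments are within $O(\tau)$ of those of $\pi$.

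If $C$ is the cross-covariance of a nonsingular Gaussian coupling, so is $(1+h)C$ for some $h>0$. Mixing the latter Gaussian into $\pi^\tau$ with weight $\tau/(\tau+h)$ restores $C$ exactly. The mixture is smooth, and the moment change is still $O(\tau)$.

## B Proof of the two-level oracle

### B.1 Compactness

Both $\Pi$ and $\Pi_G$ are weakly compact. The fixed Gaussian marginals make all polynomial moments bounded and weakly continuous.

At fixed $t$, the determinant of $\mathbb EX_tX_t^\top$ is a polynomial in $t$ that is positive at $0$. This matrix is thus positive definite at all but finitely many times. Linear independence of the $A_j$ gives $G\succ0$, uniformly by compactness.

It follows that $S_0,S_1,S_2$ are smooth functions of the second and fourth endpoint moments. Those moments range over a compact convex set, so the three functions are Lipschitz in them and weakly continuous. In particular, the minimum defining $S(\mathcal P)$ is attained.

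### B.2 Uniform expansions

Let $\bar\zeta$ be the mean of $n$ independent copies $\zeta_i$ of $\zeta$. Expanding even powers gives $\mathbb E|\bar\zeta|^p=O(n^{-p/2})$ for each fixed $p$. Every signed third moment of $\bar\zeta$ is $O(n^{-2})$, because only terms with three equal sample indices survive.

On a fixed neighborhood of $\bar\zeta=0$, the projection onto $\mathcal T$ is inactive. Outside it, $\Psi(\hat\theta)$ is bounded. Hence, for all samples,
$$\Psi(\hat\theta)=f(\mathbb E\xi)+Df[\bar\zeta]+\tfrac12D^2f[\bar\zeta,\bar\zeta]+O(|\bar\zeta|^3). \tag{6}$$
Taking $L^2$ norms for $|\cdot|_\nu$ gives
$$\|\Psi(\hat\theta)\|_{L^2}=(S_0+S_1/n)^{1/2}+O(n^{-1}). \tag{7}$$

The function $F$ is smooth wherever $P$ is invertible. Consider any compact family of couplings on which the population sampler is invertible. Expand $F(\hat\theta)$ in the same way through degree three, with remainder $O(|\bar\zeta|^4)$, and take expectations:
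$$\mathfrak R_n(\pi)=F(\theta)+T(\pi)/n+O(n^{-2}). \tag{8}$$
Here $T$ is a smooth function of the second and fourth moments. At calibrated couplings $P$ is invertible, and (1) gives $T=S_1$. This proves the first assertion of Proposition 1, and both upper bounds.

### B.3 Lower bounds

Suppose $\pi_n\in\mathcal P$ and $\mathfrak R_n(\pi_n)=O(1/n)$. By (1) and (7), $S_0(\pi_n)=O(1/n)$. Then (6) gives $\mathbb E|\Psi(\hat\theta)|_\nu^3=O(n^{-3/2})$, and therefore
$$n\mathfrak R_n(\pi_n)\ge S_1(\pi_n)-O(n^{-1/2}).$$
Every weak limit point of $\pi_n$ is calibrated, so the lower limit is at least $S(\mathcal P)$.

For the last assertion, consider $Y_n=n^{-2}\sum_{i<j}D^2f[\zeta_i,\zeta_j]$. Its summands are mutually orthogonal, and each is orthogonal to every function of a single sample. The rest of the quadratic polynomial in (6) is a sum of such functions. Thus
$$\|\Psi(\hat\theta)\|_{L^2}\ge\|Y_n\|_{L^2}-O(n^{-3/2})=n^{-2}\Big[\tbinom n2S_2\Big]^{1/2}-O(n^{-3/2}).$$
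If $n^2\mathfrak R_n(\pi_n)\to0$ along a subsequence, this bound and (7) force $S_0,S_1,S_2\to0$. A weak limit point is then a null coupling in $\mathcal P$ with $S_2=0$, contrary to the hypothesis. □

## C Proof of the sharp constant-field separation

### C.1 Reduction to a weighted residual

A fixed invertible change of variables $x\mapsto Lx$ sends $B$ to $LBL^{-1}$ and $f$ to $LfL^\top$. It preserves calibration, and it changes $S_1$ by a factor bounded above and below. We may thus assume $\Sigma_0=I$ and $\Sigma_1=I+2\epsilon D$, with $D\succ0$ diagonal. The multiplicities of $D$ are those of the original $\Sigma_0^{-1}\Delta$.

Integrating in time gives
$$\Gamma=\tfrac13(I+\Sigma_1+\operatorname{sym}C),\qquad H=\epsilon D+\tfrac12(C-C^\top).$$
In particular $\Gamma\succeq(I+\Sigma_1)/6\succeq I/3$, so $B$ is bounded. Put $V=\mathbb Err^\top$. The normal equations give $\mathbb EUU^\top=V+B\Gamma B^\top$, and hence
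$$B\Gamma+\Gamma B^\top=\Sigma_1-I=2\epsilon D, \tag{9}$$
$$\Gamma=\tfrac12(I+\Sigma_1)-\tfrac16(V+B\Gamma B^\top). \tag{10}$$

Consider a limit point of calibrated cross-covariances as $\epsilon\to0$. At the limit, $H$ is antisymmetric with operator norm at most $1$, and $P(B)$ is orthogonal. The matrix $B$ is similar to $\Gamma^{-1/2}H\Gamma^{-1/2}$. It is therefore diagonalizable, with eigenvalues $i\lambda$ and $|\lambda|\le3$.

- For finite $K$, the condition $|1+i\lambda/K|=1$ forces $B=0$. There $D\Psi[E]=2\operatorname{sym}E$.
- For $K=\infty$, Lemma 6 applies.

In both cases the limit $B$ is antisymmetric, and $\|D\Psi(B)[E]\|\gtrsim\|\operatorname{sym}E\|$.

A rank-one matrix satisfies $\|\operatorname{sym}E\|^2\ge\|E\|^2/2$. By compactness and (2), we get $S_1\asymp\mathbb E|r|^2|X_t|^2$ for all calibrated couplings once $\epsilon$ is small.

For affine vector functions $a,c$ on $[0,1]$, we have $\int|a|^2|c|^2\asymp\int|a|^2\int|c|^2$. Indeed, the left side is positive and continuous on the product of the two unit spheres. Put
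$$\varrho^2=\int_0^1|r|^2dt,\qquad R^2=|X_0|^2+|X_1|^2,\qquad\sigma^2=\mathbb E\varrho^2=\operatorname{tr}V.$$
Then
$$S_1\asymp\mathbb E\varrho^2R^2,\qquad |B^2X_0|\lesssim\varrho\lesssim R. \tag{11}$$
The lower bound on $\varrho$ follows from $r=(U-BX_0)-tBU$ and $B^2X_0=BU-B(U-BX_0)$.

### C.2 An odd multiplicity forces a residual

In case (a), we claim that $\sigma^2\gtrsim\eta$ for every calibrated coupling.

Suppose instead that $\sigma^2=o(\eta)$ along a sequence with $\epsilon\to0$. By (11), $B^2\to0$. Since limit points of $B$ are antisymmetric, $\beta:=\|B\|\to0$. Equation (9) gives $\epsilon=O(\beta)$. Then (10) gives $\Gamma=I+\epsilon D+o(\beta)$, and substituting back in (9) yields
$$\operatorname{sym}B=\epsilon D+O(\beta^2),\qquad\Gamma=I+\operatorname{sym}B+o(\beta).$$
We show next that $\operatorname{sym}(B^2)=o(\beta^2)$.

For finite $K$, equation (9) and the calibration identity $\Sigma_1=PP^\top$ give, respectively,
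$$\Sigma_1-I=B+B^\top+BB^\top+\operatorname{sym}(B^2)+o(\beta^2),$$
$$\Sigma_1-I=B+B^\top+BB^\top+(1-1/K)\operatorname{sym}(B^2)+O(\beta^3).$$
Subtracting gives the assertion.

For $K=\infty$, test (9) against a left eigenvector of $B$. This shows that every eigenvalue has positive real part, so $Y\mapsto BY+YB^\top$ is injective. By calibration, $\mathcal A_B(I)$ also solves (9). Therefore $\Gamma=\mathcal A_B(I)$. Now
$$e^{uB}e^{uB^\top}=I+u(B+B^\top)+u^2\big(BB^\top+\operatorname{sym}(B^2)\big)+O(\beta^3),$$
and integration gives
$$\Gamma=\tfrac12(I+\Sigma_1)-\tfrac16\big(BB^\top+\operatorname{sym}(B^2)\big)+O(\beta^3).$$
Comparing with (10), we obtain $\operatorname{sym}(B^2)=V+O(\beta^3)$. This is $o(\beta^2)$, because $\sigma^2=o(\epsilon^2)$.

In either case, pass to a subsequence on which $B/\beta\to aD+\Omega\ne0$, with $a\ge0$ and $\Omega$ antisymmetric. Then $a^2D^2+\Omega^2=0$. If $a=0$, then $\Omega=0$, a contradiction. If $a>0$, then $D^2=\Omega^\top\Omega/a^2$. Nonzero singular values of a real antisymmetric matrix have even multiplicity, which contradicts hypothesis (a). The claim follows.

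### C.3 Lower bounds in case (a)

Under a Gaussian coupling, $\varrho^2$ and $R^2$ are positive semidefinite quadratic forms in a standard Gaussian vector. Two such forms, with matrices $M_1,M_2$, have covariance $2\operatorname{tr}(M_1M_2)\ge0$. Hence $S_1\gtrsim\sigma^2\,\mathbb ER^2\gtrsim\eta$.

Under any calibrated coupling, (11) gives
$$\mathbb E[\varrho^2;R\le\delta]\lesssim\delta^2\Pr(|X_0|\le\delta)\lesssim\delta^{d+2}.$$
Choose $\delta^{d+2}$ to be a small fixed multiple of $\sigma^2$, so that the left side is at most $\sigma^2/2$. Then $S_1\gtrsim\delta^2\sigma^2/2\gtrsim\eta^{1+2/(d+2)}$.

### C.4 Upper bounds in case (a)

Write $\Sigma_1=\operatorname{diag}(s_i^2)$ with $s_i=e^{\ell_i}$, so that $\ell_i\asymp\epsilon$. Put $a_i=K(e^{\ell_i/K}-1)$, or $a_i=\ell_i$ when $K=\infty$, and set
$$\rho_i=3\sinh(\ell_i)/a_i-2\cosh\ell_i .$$
Taylor expansion gives $1-\rho_i\sim3\ell_i/(2K)$ for finite $K$, and $1-\rho_i\sim\ell_i^2/2$ for $K=\infty$. Thus $1-\rho_i\asymp\eta$.

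Let $x,z$ be standard Gaussian vectors with $\mathbb Ezx^\top=\operatorname{diag}(\rho_i)$. Take $X_0=x$ and $X_1=\operatorname{diag}(s_i)z$. Then $B=\operatorname{diag}(a_i)$, so the coupling is calibrated. Its residual is
$$r_i=\big(s_i-1-a_i-ta_i(s_i-1)\big)x_i+s_i(1-ta_i)(z_i-x_i).$$
The first coefficient is $O(\epsilon^2)$. By (11),
$$S_1\lesssim\epsilon^4+\mathbb E|z-x|^2(|x|^2+|z|^2). \tag{12}$$
For jointly Gaussian $(x,z)$, Cauchy–Schwarz bounds this by $O(\eta)$.

For the non-Gaussian coupling, let $\omega_\delta=\mathbb E[x_1^2;|x|\le\delta]$, which has order $\delta^{d+2}$ for $\delta\le1$. Choose $\delta^{d+2}$ to be a large fixed multiple of $\eta$, so that $p_i=(1-\rho_i)/(2\omega_\delta)\le1$.

Outside the ball $|x|\le\delta$, set $z=x$. Inside it, flip the sign of coordinate $i$ independently with probability $p_i$. Sign flips preserve the ball and the Gaussian measure. So $z$ is standard Gaussian, and $\mathbb Ezx^\top=\operatorname{diag}(1-2p_i\omega_\delta)=\operatorname{diag}(\rho_i)$.

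Now (12) gives $S_1\lesssim\epsilon^4+\delta^{d+4}\lesssim\eta^{1+2/(d+2)}$, since $\epsilon^4\le\eta^2$. As $|\rho_i|<1$, Appendix A makes this coupling smooth with the same cross-covariance and an arbitrarily small change in $S_1$. Together with Proposition 1, this proves (a).

### C.5 Even multiplicities

Equation (9) gives $\operatorname{tr}B=\epsilon\operatorname{tr}(D\Gamma^{-1})\gtrsim\epsilon$. So $B$ has spectral radius $\gtrsim\epsilon$, and $\|B^2\|\gtrsim\epsilon^2$. By (11), every calibrated coupling has $S_1\gtrsim\mathbb E|B^2X_0|^2|X_0|^2\gtrsim\epsilon^4$.

For the upper bound, split $\mathbb R^d$ into orthogonal planes on each of which $\Sigma_1$ is a scalar $e^{2\ell}$. Identify such a plane with $\mathbb C$, and set $X_1=e^{(1+ia)\ell}X_0$ on it, with $a\in[0,2]$. There
$$B=\frac{3(\sinh\ell+i\sin a\ell)}{2\cosh\ell+\cos a\ell}=(1+ia)\ell+O(\ell^3),$$
and
$$\log|P(B)|-\ell=\begin{cases}(a^2-1)\ell^2/(2K)+O(\ell^3),&K<\infty,\\ (a^2-1)\ell^3/6+O(\ell^5),&K=\infty.\end{cases}$$
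For small $\ell$, this changes sign between $a=0$ and $a=2$. Choosing a root in each plane gives a calibrated Gaussian coupling. Both $U-BX_0$ and $BU$ are $O(\epsilon^2|X_0|)$, so $S_1\lesssim\epsilon^4$. This completes Theorem 2. □

## D Exchanging mass in the tails

**Lemma 7 (Tail exchange).** *Let $\pi$ be a calibrated Gaussian coupling with cross-covariance $C$. Assume the following.*

*(i) Its support contains points $(x_l,y_l)$, indexed by $l\in\mathbb Z/L\mathbb Z$, with $\sum_l\mathcal J_C(x_l,y_{l-1})<\sum_l\mathcal J_C(x_l,y_l)$.*

*(ii) Every coupling, with cross-covariance $C'$, can be made calibrated by mixing in another coupling with weight $O(\|C'-C\|)$.*

*Then one of the mixtures in (ii) has $S_1<S_1(\pi)$.*

*Proof.* The support of $\pi$ is a linear subspace. Choose bounded, relatively open neighborhoods $O_l$ of the given points on which (i) holds with a fixed margin $c>0$.

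For $R\ge1$, let $\pi_l$ be $\pi$ conditioned on $RO_l$, and let $\mu_l,\nu_l$ be its marginals. For $0<\tau\le\min_l\pi(RO_l)/L$, the measure
$$\pi'=\pi+\tau\sum_l(\mu_l\otimes\nu_{l-1}-\pi_l)$$
is a coupling. Homogeneity gives
$$\int\mathcal J_C\,d\pi'\le S_1(\pi)-c\tau R^4,\qquad\|C'-C\|=O(\tau R^2).$$
Let $\pi''$ be its repair from (ii). Fourth moments are bounded on $\Pi$, and the coefficients of $\mathcal J_C$ are Lipschitz in $C$. Hence
$$S_1(\pi'')\le S_1(\pi)-c\tau R^4+O(\tau R^2),$$
with a constant independent of $R$ and $\tau$. Take $R$ large. □

*Proof of Theorem 3.* Here $C$ is interior to the set of feasible cross-covariances. Fix a small $h>0$. Given $C'\ne C$, mix in the Gaussian coupling with cross-covariance $C-h(C'-C)/\|C'-C\|$, using weight $\|C'-C\|/(h+\|C'-C\|)$. This restores $C$ itself and verifies (ii).

The support is all of $\mathbb R^{2d}$. If (i) fails, the cycles $\{(x,y),(0,0)\}$ and $\{(x,0),(0,y)\}$ give
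$$\mathcal J_C(x,y)=\mathcal J_C(x,0)+\mathcal J_C(0,y)\quad\text{for all }x,y. \tag{13}$$
Fix $e\in\mathbb R^d$. Put $\mathbf a=D\Psi(B)[ee^\top\Gamma^{-1}]$ and $\mathbf b=D\Psi(B)[Bee^\top\Gamma^{-1}]$. With $z_t=(1-t)\alpha+t\beta$,
$$\mathcal J_C(\alpha e,\beta e)=\int_0^1\big|z_t(\beta-\alpha)\mathbf a-z_t^2\mathbf b\big|_\nu^2\,dt .$$
The coefficient of $\alpha^2\beta^2$ is $|\mathbf b|_\nu^2/5$, and that of $\alpha^3\beta$ is $|\mathbf b|_\nu^2/5-|\mathbf a|_\nu^2/3$. So (13) forces $\mathbf a=\mathbf b=0$ for every $e$.

The matrices $ee^\top$ span the symmetric matrices, which include $\Gamma$. Hence $D\Psi(B)[I]=D\Psi(B)[B]=0$. However, $DP(B)[I+B/K]=P(B)$, where $B/\infty$ means $0$. Thus $D\Psi(B)[I+B/K]=2\Sigma_1\neq0$, a contradiction.

Lemma 7 now gives a better coupling with cross-covariance $C$, and Appendix A makes it smooth. □

## E Calibration and the oracle for the temporal class

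### E.1 The calibrated set

Put $Q=m^{-1}\mathbb EZX^\top$, with symmetric part $Q_+$ and antisymmetric part $Q_-$. By Cauchy–Schwarz, these matrices have operator norm at most $1$. Let $w=t(1-t)$. At fixed $t$,
$$m^{-1}\mathbb EX_tX_t^\top=qI+2swQ_+,\qquad m^{-1}\mathbb EUX_t^\top=bqI+s\dot wQ_++sQ_- .$$
We use the identities $b^2q=1+s^2-s^2/q$ and $\dot b+2b^2=(1+s^2)/q$, together with $\int_0^1q^{-1}=\pi/(2s)$ and $\int_0^1b=\ell$. Define
$$g=\int_0^1b^2q=s\Big(2\cosh\ell-\frac\pi2\Big),\qquad\gamma=\frac{s\ell}g,\qquad\kappa=s(1+s^2)\int_0^1\frac wq>0 .$$
Since $2\cosh\ell\ge2+\ell^2$, we have $\ell\gamma<1$.

Put $M=\ell(\Theta-I)$, so that the sampler is left multiplication by $se^M$. After one integration by parts, the population normal equations read
$$M\Gamma=\ell(s\ell Q_--\kappa Q_+),\qquad\Gamma:=m^{-1}\mathbb Eb^2X_tX_t^\top=gI+2s\Big(\int_0^1b^2w\Big)Q_+ . \tag{14}$$
The matrix $\Gamma Q_+$ is symmetric, so $\operatorname{tr}\big((\operatorname{sym}M)\Gamma Q_+\big)=-\ell\kappa\|Q_+\|^2$. Consequently
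$$\|Q_+\|\lesssim\|\operatorname{sym}M\|. \tag{15}$$

We claim that a coupling is calibrated if and only if $Q_+=0$. If $Q_+=0$, then $M=\ell\gamma Q_-$, so $e^M$ is orthogonal.

Conversely, suppose $e^M$ is orthogonal, and let $u^*M=\lambda u^*$ with $|u|=1$. Then $\lambda$ is imaginary, and (14) gives
$$\lambda\,u^*\Gamma u=\ell(s\ell\,u^*Q_-u-\kappa\,u^*Q_+u).$$
Real parts give $u^*Q_+u=0$. Hence $u^*\Gamma u=g$ and $|\lambda|\le\ell\gamma<1$. By Lemma 6, $M$ is antisymmetric, and (15) gives $Q_+=0$.

At a calibrated coupling, $\Theta=I+\gamma Q_-$ and $\Gamma=gI$. Lemma 6 then gives
$$S_1=\frac{s^2\ell^2}{mg^2}\,\mathbb E\,b^2\big\|\mathcal A_M\big(\operatorname{sym}(rX_t^\top)\big)\big\|^2,\qquad r=U-b\Theta X_t. \tag{16}$$

### E.2 Proof of Theorem 4(a)

When $Q_+$ is small, $\mathcal A_M$ is uniformly invertible, by Lemma 6 and continuity. Equations (1), (5) and (15) then show that the population error satisfies $F\gtrsim\|Q_+\|^2$. By compactness and the claim above, this holds for all couplings.

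If $Q_+\ne0$, mix in a Gaussian coupling with $Q$ equal to $-Q_+/\|Q_+\|$, using weight $\|Q_+\|/(1+\|Q_+\|)$. The result is calibrated, and its second and fourth moments have moved by $O(\|Q_+\|)$. For $\mathcal P=\Pi_G$, replace the mixture by the Gaussian coupling with the same covariance. The moment bound persists, because Gaussian moments are polynomials in the covariance.

The sampler is always invertible, so (8) holds on all of $\Pi$ with $T$ Lipschitz. For constants $c,c'>0$ and every $\pi\in\mathcal P$,
$$\mathfrak R_n(\pi)\ge c\|Q_+\|^2+\frac{S(\mathcal P)-c'\|Q_+\|}n-O(n^{-2})\ge\frac{S(\mathcal P)}n-O(n^{-2}).$$
Proposition 1 supplies the matching upper bound. □

### E.3 Angular time

Define $\phi\in[0,\pi/2]$ by $\tan\phi=st/(1-t)$, and put
$$X^\phi=X\cos\phi+Z\sin\phi,\qquad Z^\phi=-X\sin\phi+Z\cos\phi .$$
Direct substitution gives
$$X_t=\sqrt q\,X^\phi,\qquad U-bX_t=\frac s{\sqrt q}Z^\phi,\qquad b^2dt=\frac{(s\sin\phi-\cos\phi)^2}s\,d\phi. \tag{17}$$
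It follows that
$$\int_0^1b^2dt=I_s,\qquad\int_0^1b^2\cos4\phi\,dt=\frac13,\qquad\int_0^1b^2\sin4\phi\,dt=-\frac23\sinh\ell .$$
For scalars, $x^\phi z^\phi=\frac12(z^2-x^2)\sin2\phi+xz\cos2\phi$. We recover the scalar quartic of Anonymous (2027):
$$\int_0^1b^2(x^\phi z^\phi)^2dt=\frac{3I_s-1}{24}(x^4+z^4)+\frac{I_s+1}4x^2z^2-\frac{\sinh\ell}3xz(z^2-x^2). \tag{18}$$

## F Strict separation for unrestricted matrices

### F.1 Proof of Theorem 4(b)

Let $m=1$, and take a calibrated Gaussian coupling attaining $S_G$. Appendix E.2 verifies condition (ii) of Lemma 7. Smoothing preserves $Q_+=0$. It therefore suffices to find a cycle as in condition (i). We describe points by $(x,z)$, where $y=sz$.

**Case $Q=0$.** The support is the whole space. For a unit vector $e$, the cost at $(\alpha e,\beta e)$ is a positive multiple of (18) evaluated at $(\alpha,\beta)$. Since $I_s+1>0$, exchanging the pairs $(e,e)$ and $(0,0)$ lowers the cost.

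**Case $Q\ne0$.** There is an invariant plane, identified with $\mathbb C$, on which $Q$ is multiplication by $ia$ for some $0<a\le1$. The components of $(X,Z)$ in this plane are independent of the remaining components. The support contains every $(x,ix)$ with $x$ in the plane, whether $a<1$ or $a=1$.

By rotation invariance, the cost at $(x,e^{i\alpha}x)$ with $|x|=1$ is a smooth function $j(\alpha)$. We will show that $j'(\pi/2)>0$. The points $x_l=e^{2\pi il/L}$ and $z_l=ix_l$ then form the required cycle for large $L$.

Take $x=1$, so that $X_t=1-t+tse^{i\alpha}$ and $\Theta=1+ia\gamma$ on the plane. Write $r\overline{X_t}=p_1+ip_2$. Then
$$p_1=s(\dot w-2bw)\cos\alpha,\qquad p_2=s\sin\alpha-a\gamma b(q+2sw\cos\alpha).$$
As a $2\times2$ matrix, $\operatorname{sym}(rX_t^\top)$ has a scalar part of squared norm $p_1^2/2$ and a traceless part of squared norm $(p_1^2+p_2^2)/2$. The map $\mathcal A_M$ fixes the first part. It rotates the second and scales it by $\varsigma=\sin(a\ell\gamma)/(a\ell\gamma)>0$.

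By (16), $j(\alpha)$ is a positive constant times $\int_0^1b^2[(1+\varsigma^2)p_1^2+\varsigma^2p_2^2]dt$. Hence $j'(\pi/2)$ is a positive multiple of
$$\int_0^1b^3w\,(s-a\gamma bq)\,dt .$$
Substitute $u=bq/s=((1+s^2)t-1)/s$. Then $b$ is a positive multiple of $u/(1+u^2)$, and $w$ is a positive multiple of $1+2u\sinh\ell-u^2$. The integral becomes a positive multiple of $D_1-a\gamma D_2$, where
$$D_i=h_{i+2}+2h_{i+3}\sinh\ell-h_{i+4},\qquad h_p=\int_{-1/s}^s\frac{u^p\,du}{(1+u^2)^3}.$$
The substitution $u=\tan\psi$ gives
$$h_3=\frac{\tanh\ell}4,\qquad h_4=\frac{3\pi}{16}-\frac1{2\cosh\ell},$$
$$h_5=\ell-\frac{3\tanh\ell}4,\qquad h_6=2\cosh\ell+\frac1{\cosh\ell}-\frac{15\pi}{16}.$$
Therefore
$$D_1=\frac{3\pi}8\sinh\ell-\ell>0,\qquad D_2=\frac{9\pi}8+2\ell\sinh\ell-\frac72\cosh\ell .$$

Since $D_1-a\gamma D_2$ is affine in $a$ and positive at $a=0$, only $a=1$ remains. We have
$$\Big(2\cosh\ell-\frac\pi2\Big)(D_1-\gamma D_2)=\frac{3\pi}8\sinh2\ell+\frac32\ell\cosh\ell-2\ell^2\sinh\ell-\frac{3\pi^2}{16}\sinh\ell-\frac{5\pi}8\ell .$$
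This is an odd entire function. For odd $p$, its coefficient of $\ell^p/p!$ is
$$\frac{3\pi}82^p+\frac32p-2p(p-1)-\frac{3\pi^2}{16}-\frac{5\pi}8\mathbf 1_{p=1}.$$
Using $3.14<\pi<3.15$, the values at $p=1,3,5$ exceed $0.03$, $0.05$ and $3$. For $p\ge7$ the coefficient is positive, because $2^p\ge2p(p-1)$ and $3p/2>3\pi^2/16$. Thus $j'(\pi/2)>0$ for all $\ell>0$. □

### F.2 Proof of Theorem 4(c)

When $k=m=1$, the independent coupling is the only calibrated Gaussian one. By (16)–(18), every calibrated coupling satisfies
$$1-\frac{S_1}{S_G}=\frac{I_s+1}{4I_s}(1-\mathbb EX^2Z^2)+\frac{\sinh\ell}{3I_s}\mathbb EXZ(Z^2-X^2).$$

We use a four-cell instance of the cell couplings of Anonymous (2027). Let $Y_-$ and $Y_+$ be independent half-normal variables, conditioned respectively below and above their median $a=0.6744\ldots$. Choose $(X,Z)$ uniformly from $\pm(Y_-,Y_+)$ and $\pm(Y_+,-Y_-)$. Both marginals are standard Gaussian, and $\mathbb EXZ=0$.

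With $\varphi$ the standard Gaussian density,
$$\mathbb EY_+=4\varphi(a),\qquad\mathbb EY_-=4\varphi(0)-4\varphi(a),\qquad\mathbb EY_\pm^2=1\pm4a\varphi(a),$$
$$\mathbb EY_+^3=4(a^2+2)\varphi(a),\qquad\mathbb EY_-^3=8\varphi(0)-\mathbb EY_+^3 .$$
Since $\varphi(a)=0.3177\ldots$ and $\varphi(0)=0.3989\ldots$, we get $\mathbb EX^2Z^2<0.27$ and
$$\mathbb EXZ(Z^2-X^2)=\mathbb EY_-\,\mathbb EY_+^3-\mathbb EY_-^3\,\mathbb EY_+>0.91 .$$
This proves the first inequality in (c), and it survives a small smoothing. The second follows from $\cosh\ell\le1+\sinh\ell$, which gives $0.19I_s<0.18+0.3\sinh\ell$. □

## G Proof of the rate classification

Put $W=XX^\top$ and $N=ZX^\top$. We use the following fact twice. If a fixed antisymmetric matrix commutes with $XX^\top$ for almost every $X$, then it is zero. Indeed, by continuity it commutes with every $uu^\top$, so it is scalar.

### G.1 Null couplings

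**Lemma 8.** *A coupling is null if and only if*
$$ZZ^\top=W\ \text{ and }\ N+N^\top=0\ \text{ almost surely},\qquad\mathbb EN=0. \tag{19}$$
*For a null coupling, $S_2=0$ if and only if $N=0$ almost surely. In that case $m\ge2k$, and the risk is zero for every $n\ge1$.*

*Proof.* Let $W_t=X_tX_t^\top$. By (16), a calibrated coupling is null exactly when $\operatorname{sym}(rX_t^\top)=0$ almost surely. Equivalently, for almost every endpoint pair we have the polynomial identity
$$2q\dot W_t=\dot q\,\big(2W_t+\gamma[Q_-,W_t]\big). \tag{20}$$
The map $[Q_-,\cdot]$ is skew-adjoint, so it is diagonalizable with eigenvalues $i\omega$, $\omega\in\mathbb R$. A component $p(t)$ of $W_t$ in its eigenbasis is a polynomial satisfying $2q\dot p=(2+i\gamma\omega)\dot qp$. If $p\ne0$, the leading coefficients give $\deg p=2+i\gamma\omega$, so $\omega=0$.

Thus $[Q_-,W_t]=0$ and $W_t=qW$. The first identity, at $t=0$, gives $Q_-=0$. In the second, comparing the coefficients of $t(1-t)$ and $t^2$ gives the two pointwise conditions in (19).

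Conversely, (19) gives $Q=0$ and $W_t=qW$. So the coupling is calibrated and (20) holds.

Now assume (19). Then $\Theta=I$ and $rX_t^\top=sN$. One centered observation perturbs the Gram matrix by $\delta\Gamma=b^2qW/m-gI$. It perturbs the right side of the normal equations by $\delta\Gamma+\delta N$, where $\delta N=sbN/m$.

Consider the linear space of all perturbations with $\delta\Gamma$ symmetric and $\delta N$ antisymmetric. On it, the fitted matrix is $M=\ell\,\delta N(gI+\delta\Gamma)^{-1}$. By (5),
$$e^Me^{M^\top}-I=-\ell g^{-2}[\delta N,\delta\Gamma]+\text{terms of order at least three}.$$
Polarize this quadratic term, and let primes denote a second observation. Then $D^2f[\zeta,\zeta']$ vanishes exactly when
$$b(t)b(t')\big(\dot q(t')[N,W']+\dot q(t)[N',W]\big)=0.$$
The times are independent of the endpoints, $b\ne0$ almost everywhere, and $\dot q$ is a nonconstant affine function. So $S_2=0$ is equivalent to $[N,W']=0$ almost surely. By independence and the fact above, this is equivalent to $N=0$ almost surely.

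If $N=0$, the row spaces of $X$ and $Z$ are orthogonal. Each has dimension $\min(k,m)$ almost surely, so $m\ge2k$. The empirical Gram matrix is then invertible almost surely, even for $n=1$. Also $rX_t^\top=0$ for every observation. Hence $\hat\Theta=I$, and the risk is zero. □

### G.2 Obstructions

Conditions (19) imply $(X+iZ)(X+iZ)^\top=0$. The row space of $X+iZ$ thus lies in its own annihilator for the standard bilinear form on $\mathbb C^m$. Its dimension is at most $\lfloor m/2\rfloor$. Taking real parts,
$$\min(k,m)=\operatorname{rank}X\le2\lfloor m/2\rfloor. \tag{21}$$
This fails exactly when $m$ is odd and $m\le k$. In that case no coupling is null.

Next suppose that a null coupling is Gaussian. Its support is a linear subspace that projects onto all values of $X$, and the pointwise identities in (19) hold everywhere on it. For the rows $x_i,z_i$, they give $|z_i|=|x_i|$ and $z_i\cdot x_i=0$.

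The first identity makes $z_i$ a linear isometric function of $x_i$ alone, say $z_i=x_iO_i$. The second makes $O_i$ antisymmetric. So $m$ is even. Moreover, if $k\ge2$, then $N_{12}=x_1O_1x_2^\top\ne0$ almost surely, so $S_2>0$.

### G.3 Constructions

Let $h=\lfloor m/2\rfloor$. Let $J$ be the $m\times m$ matrix
$$J=\begin{pmatrix}0&I_h\\-I_h&0\end{pmatrix},$$
padded with a zero last row and column if $m$ is odd. For even $m$, the Gaussian coupling $Z=XJ$ satisfies (19). It has $N=0$ when $k=1$.

Now assume only that the inequality in (21) holds. Factor a standard Gaussian $k\times m$ matrix as $YO_0$, where $O_0$ is orthogonal and $Y$ vanishes beyond its first $\min(k,m)$ columns. Independently draw a Haar orthogonal matrix $O$ and a fair sign $\chi$. Set
$$X=YO,\qquad Z=\chi YJO. \tag{22}$$
By Haar invariance, $X$ has the law of $YO_0O$, so it is standard Gaussian.

By (21), $YJ^2=-Y$. Therefore
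$$(X^\phi,Z^\phi)=\big(Ye^{\chi\phi J}O,\ \chi YJe^{\chi\phi J}O\big).$$
Given $(Y,\chi)$, the matrix $e^{\chi\phi J}O$ is again Haar. So $(X^\phi,Z^\phi)$ has the law of $(X,Z)$ for every $\phi$.

Taking $\phi=\pi/2$ shows that $Z$ is standard Gaussian. The fair sign gives $\mathbb E[Z\mid X]=0$, and hence $\mathbb E[Z^\phi\mid X^\phi]=0$. With (17), this proves (4).

We also have $ZZ^\top=YY^\top=W$, and $N=\chi YJY^\top$ is antisymmetric and centered. So (22) is null. If $m\ge2k$, then $Y$ is supported on its first $h$ columns, which gives $N=0$.

Smoothing preserves both the invariance under $(X,Z)\mapsto(X^\phi,Z^\phi)$ and the symmetry $Z\mapsto-Z$. It therefore preserves (4) and calibration. The smoothed coupling has $S_1=O(\tau)$, so $\tau=1/(n+1)$ gives risk $O(n^{-2})$ by Proposition 1.

### G.4 Conclusion

Both families contain the independent coupling, which is calibrated. By Proposition 1 and Lemma 8, the optimal risk of either family is determined as follows.

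- It has order $n^{-1}$ if the family has no null coupling. For $\Pi$, this means that $m$ is odd and $m\le k$. For $\Pi_G$, it means that $m$ is odd.
- It is zero if the family has a null coupling with $N=0$. For $\Pi$, this means $m\ge2k$. For $\Pi_G$, it means that $m$ is even and $k=1$.
- It has order $n^{-2}$ in all remaining cases.

These are the entries of Theorem 5. □
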